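# MAXISETS OF BAYES RULES AT TYPICAL REALIZATIONS OF THE PRIOR: A BARRIER AT THE RATE $\sqrt\varepsilon$

Claude

*Autonomous unpublished manuscript*

A Bayes rule minimizes the average risk. We ask whether it also has the largest maxiset, once a set of prior probability zero is disregarded. In the white noise model with noise level $\varepsilon$ and quadratic loss, the answer for the posterior mean depends on the rate. If the rate is not faster than $\sqrt\varepsilon$, then for every prior with slightly more than a first moment, no estimator improves on the posterior mean outside a null set, even in the asymptotic constant. For every other rate, there is a spike and slab prior whose realizations lie almost surely in the maxiset of hard thresholding and outside those of the posterior mean and median. The posterior median can fail at any rate. Both rules are optimal at all the usual nonparametric rates when the prior has independent unimodal coordinates. We also give a nonasymptotic, dimension-free bound on the prior probability that a competitor beats the posterior mean.

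Key words: Bayes rules, maxisets, posterior mean, posterior median, sparsity, superefficiency, white noise model.

Mathematics Subject Classification: 62C10, 62G05, 62G20.

## 1. Introduction

**1.1. Model.** We observe

$$x_k=\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots, \tag{1}$$

where $\theta\in l_2$ and the $\xi_k$ are independent standard Gaussian variables. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $l_2$, and $(e_k)$ for its canonical basis. An estimator $\hat\theta$ may depend on $\varepsilon$. For $1\le p<\infty$, its risk is

$$R_p(\hat\theta,\theta)=\big(\mathbb E_\theta\|\hat\theta-\theta\|_{l_p}^p\big)^{1/p}.$$

A *rate* is a positive nondecreasing function $\rho_\varepsilon$ on some interval $(0,\varepsilon_0]$, tending to $0$ with $\varepsilon$, such that $\rho_\varepsilon/\varepsilon$ is nonincreasing. The standard examples are

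$$\rho_\varepsilon=\varepsilon^{1-q/p}\quad\text{and}\quad\rho_\varepsilon=\big(\varepsilon\sqrt{|\log\varepsilon|}\big)^{1-q/p},\qquad 0<q<p. \tag{2}$$

Unequal noise variances are discussed in Remark 2.

**1.2. Priors and Bayes rules.** A prior is any Borel probability $\Pi$ on $l_2$. It does not depend on $\varepsilon$, and its coordinates may be dependent. We denote by $\hat\theta^{b_1}$ and $\hat\theta^{b_2}$ the coordinatewise median and mean of the posterior distribution. If $\Pi(B)>0$, then $\Pi_B$ is $\Pi$ conditioned on $B$. A prior is *bounded* if it is carried by a bounded subset of $l_2$. Our main theorem assumes only

$$(H)\qquad\int\|u\|\log(1+\|u\|)\,\Pi(du)<\infty .$$

**1.3. Maxisets and almost sure optimality.** Maxisets were introduced by Cohen, DeVore, Kerkyacharian and Picard [7] and Kerkyacharian and Picard [13]. We use the asymptotic form of their definition.

**Definition 1.** Set $C_p(\hat\theta,\theta)=\limsup_{\varepsilon\to0}\rho_\varepsilon^{-1}R_p(\hat\theta,\theta)$. The maxiset of $\hat\theta$ is

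$$MS(\hat\theta,\rho_\varepsilon,p)=\{\theta\in l_2:\ C_p(\hat\theta,\theta)<\infty\}.$$

The law of $x$ is continuous in $\theta$ for the total variation distance, so risks are lower semicontinuous. The maxiset is therefore a countable union of the closed sets

$$F_{c,n}=\{\theta:\ R_p(\hat\theta,\theta)^p\le c\rho_\varepsilon^p\ \text{ for all }\varepsilon\le1/n\},\qquad c>0,\quad n\ge1/\varepsilon_0. \tag{3}$$

Rivoirard [17] determined the maxisets of the posterior median and mean for spike and slab priors tuned to $\varepsilon$. He then fixed the prior and showed when its realizations belong to the weighted weak $l_q$ spaces that describe these maxisets. He closed by asking for a meaningful notion of optimality in maxiset theory.

No maxiset contains all the others. Because of the constant estimators, such a maxiset would be $l_2$. By Baire's theorem, some $F_{c,n}$ would then contain a ball, and uniformly consistent estimation on a ball is impossible. The two parts of [17] suggest comparing maxisets only at typical realizations of a prior.

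**Definition 2.** An estimator $\hat\theta^*$ is *$\Pi$-optimal* for $(\rho_\varepsilon,p)$ if, for every estimator $\hat\theta$,

$$\Pi\big(MS(\hat\theta,\rho_\varepsilon,p)\setminus MS(\hat\theta^*,\rho_\varepsilon,p)\big)=0 .$$

Our question is: *are the Bayes rules of $\Pi$ $\Pi$-optimal?* Minimality of the Bayes risk does not settle this. That risk may be infinite, or governed at each noise level by a small part of the prior, whereas a maxiset concerns one sequence at all noise levels.

**1.4. Maxiset results.** Let $p=2$ and assume $(H)$. Theorem 2 shows that, for any estimator $\hat\theta$ and $\Pi$-almost every $\theta$ in its maxiset,

$$R_2(\hat\theta^{b_2},\theta)^2\le C_2(\hat\theta,\theta)^2\rho_\varepsilon^2+o(\rho_\varepsilon^2+\varepsilon).$$

By Theorem 3, the term $o(\varepsilon)$ cannot be improved. Hence the posterior mean is $\Pi$-optimal for all these priors **if and only if**

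$$\liminf_{\varepsilon\to0}\rho_\varepsilon/\sqrt\varepsilon>0,$$

and in that case it also has the best constant almost surely. With $\varepsilon=n^{-1/2}$, the critical rate is $n^{-1/4}$. For the rates (2), the condition is $q\ge1$.

The posterior median has no such range of rates (Theorem 4), and neither has the posterior mean when $p<2$ (Theorem 5). For priors with independent unimodal coordinates, both rules are $\Pi$-optimal under quadratic loss at all the rates (2) (Theorem 6).

**1.5. Connections with earlier work.** Maxisets have been compared within given families of procedures, for instance by Autin, Picard and Rivoirard [3] and by Autin, Freyermuth and von Sachs [2]. Definition 2 allows all competitors.

Doob [9] proved consistency at almost every parameter for an arbitrary prior, without a rate. Le Cam [14] proved that superefficiency is confined to null sets in regular parametric models. For nonparametric minimax rates, Brown, Low and Zhao [5] showed that it can occur at every point. Theorem 2 is a version of Le Cam's theorem for general priors in infinite dimension, with the posterior mean as the benchmark. Barron and Hengartner [4] treated superefficiency through cumulative Kullback–Leibler risk, and Step 1 of our proof is an argument of that kind. The new difficulty is to pass from cumulative risk to the risk at each noise level. This is where the barrier appears.

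The general theory of posterior rates [10] assumes prior mass and entropy bounds, and the oracle inequality of Leung and Barron [16] requires a tempered likelihood. We use neither. Lecué and Mendelson [15] showed that exponential weights with low temperature are suboptimal for aggregation. In our counterexamples, the model is correct and the parameter is drawn from the prior itself.

The distance between the posterior means of two priors has been bounded in terms of Hellinger distance by Jiang and Zhang [12], Saha and Guntuboyina [18] and, most recently, Chen and Wu [6]. These are finite-dimensional results. Proposition 2 is a dimension-free bound for a prior and its conditional versions. To our knowledge, both this bound and the barrier at $\sqrt\varepsilon$ are new.

**1.6. Contents.** Section 2 treats general priors and Section 3 treats independent unimodal coordinates. The properties of the posterior mean used along the way are proved in Section 4.

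## 2. Maxisets for Bayes Rules under General Priors

**2.1. Properties of the posterior mean.** Put $\beta=1/\varepsilon$, and $\xi(v)=\sum_kv_k\xi_k$ for $v\in l_2$. For a prior $\mu$, let $\mu_x$ be the posterior and $m_\mu$ its mean. The symbol $\mathbb E_\mu$ denotes expectation when $\theta$ is drawn from $\mu$.

Fix $\theta$, let $u$ be the variable of integration, and write $v=u-\theta$. When $x=\theta+\varepsilon\xi$,

$$\mu_x(du)=\frac{e^{H}\mu(du)}{Z_\mu(\beta)},\qquad H=\beta\xi(v)-\frac{\beta^2}2\|v\|^2,\qquad Z_\mu(\beta)=\int e^H\mu(du).$$

We set

$$\mathcal R_\mu(\beta,\theta)=\mathbb E_\theta\|m_\mu-\theta\|^2,\qquad S_\mu(\beta,\theta)=\mathbb E_\theta\,\mu_x(\|v\|^2),\qquad D_\mu(\beta,\theta)=-\mathbb E_\theta\log Z_\mu(\beta).$$

Thus $D_\mu$ is the Kullback–Leibler divergence of the law of $x$ under $\theta$ from its marginal law under $\mu$.

**Proposition 1.** *Suppose that $\|u-\theta\|\le r$ for $\mu$-almost all $u$. Then $\log Z_\mu(\beta)+r^2\beta^2/2$ is almost surely smooth and convex in $\beta$, and*

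$$-\mathbb E_\theta(\log Z_\mu)'(\beta)=\beta\mathcal R_\mu(\beta,\theta),\qquad D_\mu(\beta,\theta)=\int_0^\beta s\mathcal R_\mu(s,\theta)\,ds. \tag{4}$$

*Moreover, for $0<s<\beta$,*

$$\beta\mathcal R_\mu(\beta,\theta)\le s\mathcal R_\mu(s,\theta)+\int_s^\beta S_\mu(b,\theta)\,db. \tag{5}$$

Identity (4) is a case of the mismatched estimation formula of Verdú [19], which extends that of Guo, Shamai and Verdú [11]. The next two propositions compare $\Pi$ with a conditioned prior, first on average and then pointwise.

**Proposition 2.** *If $\Pi$ is carried by a set of diameter $r>0$ and $Q=\Pi_B$, then for every $\varepsilon>0$,*

$$\mathbb E_Q\|m_Q-m_\Pi\|^2\le r\varepsilon\Big(2+\log\frac1{\Pi(B)}\Big).$$

**Proposition 3.** *Assume $(H)$. Let $A$ be a Borel set of diameter at most $r\le1$ with $\Pi(A)>0$. For $\Pi$-almost every $\theta\in A$,*

$$\limsup_{\beta\to\infty}\Big[\beta\mathcal R_\Pi(\beta,\theta)-\int_{\beta-1}^\beta s\mathcal R_{\Pi_A}(s,\theta)\,ds\Big]\le\frac{r^2}2 .$$

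We shall use two further tools. The first is an elementary implication, for $f$ measurable and bounded above on $A$:

$$\Big[\int f\,d\mu_B\le\log\frac1{\mu(B)}\ \text{ for all }B\subset A\text{ with }\mu(B)>0\Big]\ \Longrightarrow\ \mu(A\cap\{f>t\})\le e^{-t}. \tag{6}$$

It follows by taking $B=A\cap\{f>t\}$.

The second is the usual coupling of noise levels. Let $X_t=t\theta+W_t$, where $W$ is a sequence of independent Brownian motions, independent of $\theta$. Let $\mathcal F_t=\sigma(X_s,s\le t)$. Then $X_t/t$ follows (1) with $\beta^2=t$, and the law of $\theta$ given $\mathcal F_t$ is the corresponding posterior. Also, $\theta$ is $\mathcal F_\infty$-measurable. Suprema over $t$ may be taken over the rationals, since the expectations they are used to bound are continuous in $\beta$.

**2.2. Maxisets for the posterior mean.** We begin with a bound at a single noise level.

**Theorem 1.** *Let $\Pi$ be carried by a set of diameter $r>0$. For every estimator $\hat\theta$ and all $\varepsilon>0$, $t\ge0$,*

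$$\Pi\big\{\theta:\ R_2(\hat\theta^{b_2},\theta)^2>R_2(\hat\theta,\theta)^2+r\varepsilon(2+t)\big\}\le e^{-t}.$$

*Proof.* Let $Q=\Pi_B$. Since $m_Q$ is the conditional expectation of $\theta$ under $Q$,

$$\mathbb E_Q\|m_\Pi-\theta\|^2=\mathbb E_Q\|m_Q-\theta\|^2+\mathbb E_Q\|m_Q-m_\Pi\|^2,$$

and the first term on the right is at most $\mathbb E_Q\|\hat\theta-\theta\|^2$. Apply Proposition 2 and (6). $\square$

A union bound over noise levels in Theorem 1 costs a factor $|\log\varepsilon|$. The main theorem avoids this loss and allows unbounded priors.

**Theorem 2.** *Assume $(H)$. Let $\rho_\varepsilon$ be a rate and $\hat\theta$ an estimator. For $\Pi$-almost every $\theta\in MS(\hat\theta,\rho_\varepsilon,2)$,*

$$\limsup_{\varepsilon\to0}\frac{R_2(\hat\theta^{b_2},\theta)^2-C_2(\hat\theta,\theta)^2\rho_\varepsilon^2}{\rho_\varepsilon^2+\varepsilon}\le0 .$$

*Proof.* Let $A$ be the intersection of a set $F_{c,n}$ from (3) with a ball of diameter $r\le1$. Suppose that $\Pi(A)>0$ and put $\mu=\Pi_A$. Every prior $Q$ carried by $A$ satisfies

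$$\int\mathcal R_Q(s,\theta)\,Q(d\theta)\le c\rho_{1/s}^2,\qquad s\ge n, \tag{7}$$

because $m_Q$ minimizes the Bayes risk.

*Step 1: the risk averaged over noise levels.* Let $Q=\mu_B$ with $B\subset A$. The function

$$g(s)=s\int\big(\mathcal R_\mu(s,\theta)-\mathcal R_Q(s,\theta)\big)\,Q(d\theta)$$

is nonnegative. Since $Z_\mu\ge\mu(B)Z_Q$, identity (4) gives $\int_0^bg\le\log(1/\mu(B))$ for every $b$. The same bound therefore holds for $\int_a^bg$. By (7) and (6), for $n\le a<b$,

$$\mu\Big\{\theta:\int_a^bs\mathcal R_\mu(s,\theta)\,ds>c\int_a^bs\rho_{1/s}^2\,ds+3\log b\Big\}\le b^{-3}.$$

These bounds are summable over pairs of integers $a<b$. So, for $\mu$-almost every $\theta$, all large integers $b$ and all integers $a\in[n,b)$,

$$\frac1{b-a}\int_a^bs\mathcal R_\mu(s,\theta)\,ds\le cb\rho_{1/a}^2+\frac{3\log b}{b-a}. \tag{8}$$

*Step 2: the spread of the posterior.* Draw $\theta$ from $\mu$. For $2^j\ge n$, let

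$$U_j=\|\theta-\mathbb E_\mu(\theta\mid\mathcal F_{4^j})\|^2 .$$

Then $U_j\le1$, so (7) gives $\mathbb E_\mu U_j^2\le c\rho_{2^{-j}}^2$. At any time $t\ge4^j$, the posterior expectation of $\|u-\theta\|^2$ is at most $2\mathbb E_\mu(U_j\mid\mathcal F_t)+2U_j$. By Doob's $L_2$ inequality,

$$\int\sup_{s\ge2^j}S_\mu(s,\theta)\,\mu(d\theta)\le6\sqrt c\,\rho_{2^{-j}}.$$

By Markov's inequality and the Borel–Cantelli lemma, the supremum is almost surely at most $j^2\rho_{2^{-j}}$ for large $j$. Choose $2^j\in(\beta/4,\beta/2]$, so that $\rho_{2^{-j}}\le4\rho_\varepsilon$. We obtain, for $\mu$-almost every $\theta$,

$$\sup_{s\ge\beta/2}S_\mu(s,\theta)=O(\rho_\varepsilon\log^2\beta). \tag{9}$$

*Step 3: the risk at each noise level.* Take $b=\lfloor\beta\rfloor$ and $a=b-\lceil\log^2\beta\rceil$. Average (5) over $s\in[a,b]$, insert (8) and (9), and divide by $\beta$. Since $\rho_{1/a}\le(\beta/a)\rho_\varepsilon$,

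$$\mathcal R_\mu(\beta,\theta)\le c(\beta/a)^2\rho_\varepsilon^2+\frac{3\varepsilon}{\log\beta}+O(\varepsilon\rho_\varepsilon\log^4\beta).$$

Now $\beta/a\to1$ and $2\rho_\varepsilon\sqrt\varepsilon\le\rho_\varepsilon^2+\varepsilon$. Hence

$$\mathcal R_\mu(\beta,\theta)\le c\rho_\varepsilon^2+o(\rho_\varepsilon^2+\varepsilon).$$

*Step 4: return to $\Pi$.* By Proposition 3, for $\Pi$-almost every $\theta\in A$,

$$\mathcal R_\Pi(\beta,\theta)\le c\rho_\varepsilon^2+\frac{r^2}2\varepsilon+o(\rho_\varepsilon^2+\varepsilon). \tag{10}$$

Restrict $c$ and $r$ to rational values, $n$ to integers, and the centre of the ball to a countable dense set. This gives countably many sets $A$. Discard those of measure zero, and the exceptional subsets of the others. Each remaining point $\theta$ of the maxiset satisfies (10) for all rational $c>C_2(\hat\theta,\theta)^2$ and all rational $r\in(0,1]$. The theorem follows. $\square$

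We turn to the converse. Consider the hard thresholding rule

$$\hat\theta^t_k=x_k\,\mathbf 1_{|x_k|\ge2\varepsilon\sqrt{|\log\varepsilon|}}\ \mathbf 1_{k<1/\varepsilon}.$$

If $\theta$ has finite support, each nonzero coordinate contributes $O(\varepsilon^p)$ to $R_p(\hat\theta^t,\theta)^p$. Each zero coordinate with $k<1/\varepsilon$ contributes $O(\varepsilon^{p+2}|\log\varepsilon|^{p/2})$. So $R_p(\hat\theta^t,\theta)=O(\varepsilon)$, and $\theta$ lies in the maxiset of $\hat\theta^t$ for every rate.

**Theorem 3.** *Let $1\le p<\infty$ and let $\rho_\varepsilon$ be a rate with $\liminf_{\varepsilon\to0}\rho_\varepsilon^p/\varepsilon=0$.*

(i) *There is a prior with independent coordinates $\theta_k\sim(1-w_k)\delta_0+w_k\delta_1$, where $\sum_kw_k\le1$, such that*

$$\Pi\big(MS(\hat\theta^t,\rho_\varepsilon,p)\big)=1,\qquad\Pi\big(MS(\hat\theta^{b_i},\rho_\varepsilon,p)\big)=0,\quad i=1,2.$$

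(ii) *There is a bounded prior for which neither $\hat\theta^{b_1}$ nor $\hat\theta^{b_2}$ is $\Pi$-optimal for $(\rho_\varepsilon,p)$.*

The prior consists of blocks of orthogonal alternatives. Each block reaches, at its own noise level, the critical temperature of Derrida's random energy model [8].

*Proof.* For $j\ge2$, consider positive numbers $\varepsilon_j,r_j$, and put

$$z_j=r_j/\varepsilon_j,\qquad\omega_j=9e^{-z_j^2/2}.$$

Assume $\omega_j\le2^{-j}$, which implies $z_j\ge1$. Take disjoint sets of indices $I_j$ of size $N_j=\lfloor2^{-j}/\omega_j\rfloor$. Since $\mathbb P(\xi_1\ge z)\ge e^{-z^2/2}/(6z)$ for $z\ge1$,

$$N_j\,\mathbb P(\xi_1\ge z_j)\ge\frac{2^{-j}}{108\,z_j}. \tag{11}$$

We choose $r_j=1$, and $\varepsilon_j\to0$ such that $\omega_j\le2^{-j}$ and $\rho_{\varepsilon_j}^p\le4^{-j}\varepsilon_j$.

(i) Set $w_k=\omega_j/(1+\omega_j)$ for $k\in I_j$, and $w_k=0$ elsewhere. Then $\sum_kw_k\le1$, so almost every $\theta$ has finite support. For such a $\theta$ and large $j$, the coordinates in $I_j$ vanish. At noise level $\varepsilon_j$, the posterior odds of the value $1$ at $k\in I_j$ are

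$$\omega_j\exp(z_j\xi_k-z_j^2/2).$$

If $\xi_k\ge z_j$, these odds are at least $9$, and both Bayes rules are at least $9/10$ at coordinate $k$. By (11),

$$R_p(\hat\theta^{b_i},\theta)^p\ge\frac{(9/10)^p}{108}\,2^{-j}\varepsilon_j\ge\frac{(9/10)^p}{108}\,2^j\rho_{\varepsilon_j}^p .$$

(ii) Let $\Pi$ be proportional to $\delta_0+\sum_j\omega_j\sum_{k\in I_j}\delta_{r_je_k}$. Take $\theta=0$, $\varepsilon=\varepsilon_j$ and $k\in I_j$. If $\xi_k\ge z_j$, the unnormalized posterior weight of $r_je_k$ is at least $9$. The total weight of the other atoms is independent of $\xi_k$ and has mean at most $3/2$. It is therefore at most $3$ with probability at least $1/2$. When both events occur, $r_je_k$ has posterior probability at least $3/4$. Summing over $k$ and using (11),

$$R_p(\hat\theta^{b_i},0)^p\ge\frac{(3/4)^p}{216}\,r_j^{p-1}2^{-j}\varepsilon_j. \tag{12}$$

So the atom $0$ is outside both maxisets, while it belongs to that of $\hat\theta^t$. $\square$

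**Remark 1.** The order of the moment in $(H)$ cannot be lowered. In construction (ii), take instead $\varepsilon_j=1/j$ and $r_j=j2^j$. Then $\int\|u\|^s\,\Pi(du)<\infty$ for every $s<1$. Yet (12) gives $R_2(\hat\theta^{b_2},0)^2\ge1/384$ at every level $\varepsilon_j$, so the risk at an atom does not even tend to zero.

Both priors of Theorem 3 satisfy $(H)$. Theorems 2 and 3 together give the following.

**Corollary 1.** *For a rate $\rho_\varepsilon$, the following statements are equivalent.*

(a) $\liminf_{\varepsilon\to0}\rho_\varepsilon/\sqrt\varepsilon>0$.

(b) *For every prior satisfying $(H)$, the posterior mean is $\Pi$-optimal for $(\rho_\varepsilon,2)$.*

(c) *For every prior satisfying $(H)$ and every estimator $\hat\theta$,*

$$C_2(\hat\theta^{b_2},\theta)\le C_2(\hat\theta,\theta)\quad\text{for }\Pi\text{-almost every }\theta .$$

**2.3. Maxisets for the posterior median.** For the median, slow rates are no protection.

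**Theorem 4.** *For every rate $\rho_\varepsilon$, there is a bounded prior with $\Pi(\{0\})=1/2$ such that $0\notin MS(\hat\theta^{b_1},\rho_\varepsilon,p)$ for all $1\le p\le2$. In particular, $\hat\theta^{b_1}$ is not $\Pi$-optimal.*

*Proof.* We use a prior

$$\Pi=\tfrac12\delta_0+\sum_{j\ge1}2^{-j-1}\Pi_j, \tag{13}$$

where the $\Pi_j$ live on disjoint finite blocks of coordinates. Under $\theta=0$, their likelihood ratios $V_j$ with respect to $\theta=0$ are independent and have mean one. The posterior weight of component $j$ is

$$\frac{2^{-j-1}V_j}{2^{-j-1}V_j+V_j^*}, \tag{14}$$

where $V_j^*$ is independent of block $j$ and $\mathbb P(V_j^*\le2)\ge1/2$.

Put $\eta_j=\frac14\mathbb P(\xi_1\ge j+5)$, and choose $\varepsilon_j\le1/j$ with $\rho_{\varepsilon_j}\le\eta_j/j$. Under $\Pi_j$, one coordinate $k_j$ equals $\varepsilon_j$. Another $N$ coordinates are independent copies of $\zeta/\sqrt N$, where $\zeta=1$ with probability $2/3$ and $\zeta=-2$ with probability $1/3$. Thus $\|u\|^2\le5$.

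At noise level $\varepsilon_j$ we have $V_j=e^{\xi_{k_j}-1/2}V'$, where $V'$ is the likelihood ratio of these $N$ coordinates. Let $\zeta'$ be an independent copy of $\zeta$. Since $\mathbb E\zeta\zeta'=0$,

$$\mathbb E(V'-1)^2=\big(\mathbb E\,e^{\zeta\zeta'/(N\varepsilon_j^2)}\big)^N-1\longrightarrow0\qquad\text{as }N\to\infty.$$

Choose $N$, depending on $j$, so large that with probability at least $1/2$ both $V'\ge1/2$ and at least $N/4$ of these coordinates have $x_k\ge0$.

Intersect this event with $\{\xi_{k_j}\ge j+5\}$ and $\{V_j^*\le2\}$. The intersection has probability at least $\eta_j$, and on it the weight (14) is at least $10/11$. Within component $j$, an observation $x_k\ge0$ gives the value $N^{-1/2}$ posterior probability at least $2/3$. As $20/33>1/2$, the posterior median equals $N^{-1/2}$ on at least $N/4$ coordinates. Hence $\|\hat\theta^{b_1}\|_{l_p}\ge\|\hat\theta^{b_1}\|\ge1/2$ on this event, and

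$$R_p(\hat\theta^{b_1},0)\ge\eta_j/2\ge j\rho_{\varepsilon_j}/2 .\qquad\square$$

**2.4. First conclusions.** The median and the mean have the same maxisets for the priors of [17]. Over general priors, Corollary 1 and Theorem 4 separate them in favour of the mean.

Corollary 1 also gives a form of adaptation. Suppose that (a) holds, that $\Pi'\ll\Pi$, and that both priors satisfy $(H)$. Applying (c) to each prior shows that their posterior means have the same constant $C_2$ at $\Pi'$-almost every point. In particular, a countable mixture of priors loses nothing at the typical realizations of any component. For the rate $\varepsilon^{2\alpha/(2\alpha+d)}$ associated with smoothness $\alpha$ in dimension $d$, condition (a) reads $\alpha\le d/2$.

The order $r\varepsilon$ in Theorem 1 is sharp, as (12) shows when only the block $j=2$ is used. The errors in Theorem 3 occur on events of small probability. They affect the risk, which is what a maxiset measures, and do not show a failure of convergence in probability.

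**2.5. Maxisets of the posterior mean for other losses.**

**Theorem 5.** *Let $\rho_\varepsilon$ be a rate.*

(i) *If $p>2$ and $\varepsilon|\log\varepsilon|=O(\rho_\varepsilon^p)$, the posterior mean of every bounded prior is $\Pi$-optimal for $(\rho_\varepsilon,p)$.*

(ii) *If $1\le p<2$, there is a bounded prior whose posterior mean is not $\Pi$-optimal for $(\rho_\varepsilon,p)$.*

*Proof.* (i) Let $\Pi$ be carried by a set of diameter $r$, let $\hat\theta$ be an estimator and let $Q=\Pi_B$. Write

$$m_\Pi-\theta=(m_\Pi-m_Q)+(m_Q-\hat\theta)+(\hat\theta-\theta).$$

We have $\|m_\Pi-m_Q\|_{l_p}^p\le r^{p-2}\|m_\Pi-m_Q\|^2$. Jensen's inequality gives $\mathbb E_Q\|m_Q-\hat\theta\|_{l_p}^p\le\mathbb E_Q\|\theta-\hat\theta\|_{l_p}^p$. By Proposition 2 and (6),

$$R_p(\hat\theta^{b_2},\theta)^p\le3^p\big[R_p(\hat\theta,\theta)^p+r^{p-1}\varepsilon(2+t)\big]$$

outside a set of prior probability at most $e^{-t}$. Take $\beta=\beta_n=n^{1/4}$ and $t=2\log n$. By the Borel–Cantelli lemma, $R_p(\hat\theta^{b_2},\theta)=O(\rho_\varepsilon)$ along this grid, for almost every $\theta$ in the maxiset of $\hat\theta$.

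To interpolate, fix $\theta$ in the carrying set. For fixed $\xi$, we have $\partial_\beta m_\Pi=\Pi_x((u-m_\Pi)\partial_\beta H)$, whose norm is at most $r\,\Pi_x(|\xi(v)|)+\beta r^3$. By Jensen's inequality and (4),

$$\mathbb E_\theta\Pi_x(|\xi(v)|)\le\log\mathbb E_\theta\int e^{|\xi(v)|+H}\,d\Pi+D_\Pi(\beta,\theta)=O(\beta^2).$$

Hence $R_p(\hat\theta^{b_2},\theta)^p$ has Lipschitz constant $O(\beta_n^2)$ on $[\beta_n,\beta_{n+1}]$. This interval has length at most $\beta_n^{-3}$, so the interpolation error is $O(\varepsilon)$.

(ii) Choose $\varepsilon_j\le1/j$ with $\rho_{\varepsilon_j}\le4^{-j}$. Since $p<2$, there are vectors $u_j$ with disjoint finite supports such that $\|u_j\|_{l_p}=1$ and $\|u_j\|\le\varepsilon_j$. Use (13) with $\Pi_j=\delta_{u_j}$. At level $\varepsilon_j$, we have $\mathbb P(V_j\ge e^{-1/2})\ge1/2$. The weight (14) is thus at least $2^{-j-3}$ with probability at least $1/4$. Hence $R_p(\hat\theta^{b_2},0)\ge2^{-j-5}\ge2^{j-5}\rho_{\varepsilon_j}$. $\square$

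Combining Theorems 3 and 5 with Corollary 1, we obtain:

**Corollary 2.** *For the rates (2), the posterior mean is $\Pi$-optimal for every bounded prior if $p=2$ and $q\ge1$, or if $p>2$ and $q>p-1$. It fails to be so for some bounded prior if $p<2$ or $q<p-1$.*

**Remark 2.** If the noise in (1) is $\varepsilon\sigma_k\xi_k$, our results apply to the sequence $(\theta_k/\sigma_k)$, that is, to weighted losses. For unweighted losses and unbounded $(\sigma_k)$, no general positive result is possible. The proof of Theorem 5(ii) then works for every $p$, with $u_j=e_{k_j}$ and $\sigma_{k_j}\ge1/\varepsilon_j$.

## 3. Priors with Independent Unimodal Coordinates

The slab in Theorem 3(i) is a point mass, whereas the slabs of [17] are unimodal. We now show that unimodality removes the barrier.

Call a law on $\mathbb R$ *unimodal* if, for some mode $u_0$, it consists of a possible atom at $u_0$ and a density that is nondecreasing to the left of $u_0$ and nonincreasing to its right. This includes $(1-w_k)\delta_0+w_k\gamma_k$ for every symmetric unimodal density $\gamma_k$. So the priors of Abramovich, Sapatinas and Silverman [1] and of [17, Section 3] are covered whenever they are carried by $l_2$.

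**Theorem 6.** *Let $\Pi$ be a prior with independent unimodal coordinates. Let $\rho_\varepsilon$ be a rate such that $\rho_\varepsilon/\varepsilon^\kappa$ is nonincreasing for some $\kappa<1$. Then $\hat\theta^{b_1}$ and $\hat\theta^{b_2}$ are both $\Pi$-optimal for $(\rho_\varepsilon,2)$.*

No moment condition is needed. The proof uses a one-dimensional inequality, proved in Section 4.

**Lemma 1.** *For a unimodal law $\pi$, set*

$$\psi=-\log\int e^{-v^2/2}\pi(dv),\qquad M(y)=\frac{\int|v|\,e^{yv-v^2/2}\pi(dv)}{\int e^{yv-v^2/2}\pi(dv)}.$$

*Then $\mathbb EM(\xi_1)^2\le K\psi$, where $K$ is an absolute constant.*

*Proof of Theorem 6.* Let

$$\Psi(\beta,\theta)=-\log\int e^{-\beta^2\|u-\theta\|^2/2}\,\Pi(du).$$

The mean and any median of a law are bounded in absolute value by twice its first absolute moment. Apply Lemma 1 to the law of $\beta(u_k-\theta_k)$ and sum over $k$. By independence,

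$$R_2(\hat\theta^{b_i},\theta)^2\le4K\varepsilon^2\Psi(\beta,\theta),\qquad i=1,2. \tag{15}$$

Let $\hat\theta$ be an estimator, let $A$ be as in the proof of Theorem 2, and let $Q=\Pi_B$ with $B\subset A$. We use $\Pi\ge\Pi(B)Q$ and then Jensen's inequality under $Q_x$. With $\mathrm{KL}$ the Kullback–Leibler divergence, this gives

$$\Psi(\beta,\theta)\le\log\frac1{\Pi(B)}+\mathrm{KL}(Q_x\,|\,Q)+\frac{\beta^2}2Q_x(\|u-\theta\|^2).$$

Take the expectation $\mathbb E_Q$. The second term becomes the mutual information $\int D_Q(\beta,\theta)\,Q(d\theta)$, and the third becomes $\beta^2\int\mathcal R_Q(\beta,\theta)\,Q(d\theta)$.

We have $\mathcal R_Q\le1$ on $A$, and $\rho_{1/s}\le(\beta/s)^\kappa\rho_\varepsilon$ for $n\le s\le\beta$. So (4) and (7) give, for $\beta\ge n$,

$$\int\Psi(\beta,\theta)\,Q(d\theta)\le\log\frac1{\Pi(B)}+\frac{n^2}2+c\Big(1+\frac1{2-2\kappa}\Big)\beta^2\rho_\varepsilon^2 .$$

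Apply (6) with $\beta=2^j$ and $t=j$, and then the Borel–Cantelli lemma. Since $\beta^2\rho_\varepsilon^2$ grows at least like $\beta^{2-2\kappa}$, we get $\Psi(\beta,\theta)=O(\beta^2\rho_\varepsilon^2)$ along this sequence for almost every $\theta\in A$. The bound extends to all large $\beta$ because $\Psi$ is nondecreasing in $\beta$. Countably many sets $A$ cover the maxiset of $\hat\theta$, so (15) completes the proof. $\square$

**Concluding remarks.** Once prior-null sets are disregarded, maxiset optimality can be attained against all estimators. Under quadratic loss and $(H)$, the posterior mean attains it, with the best constant, at every rate not faster than $\sqrt\varepsilon$. Faster rates require an assumption on the prior, and independent unimodal coordinates suffice for the rates (2).

Two borderline cases are not settled here. One is $p>2$, $q=p-1$ in Corollary 2, where our upper and lower bounds differ by a logarithm. The other is whether a finite first moment can replace $(H)$.

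## 4. Appendix

Let $\mu$ be bounded. For every $a>0$, the variable $Y_a=\int e^{a|\xi(v)|}\mu(du)$ has moments of all orders. By Jensen's inequality, $1/Z_\mu\le\int e^{-H}d\mu$. Therefore $Z_\mu$, $1/Z_\mu$ and the derivatives of $Z_\mu$ are bounded by multiples of some $Y_a$, locally uniformly in $\beta$ and under bounded $l_2$ translations of $\xi$.

This justifies the interchanges below. It also justifies the Gaussian integration by parts $\mathbb E[\xi(h)F]=\mathbb E[\partial_hF]$, where $\partial_h$ is the derivative in $\xi$ in the direction $h\in l_2$. We shall use

$$\partial_h\log Z_\mu=\beta\langle h,m_\mu-\theta\rangle,\qquad\partial_h\frac{e^H}{Z_\mu}=\beta\langle h,u-m_\mu\rangle\frac{e^H}{Z_\mu}. \tag{16}$$

*Proof of Proposition 1.* Differentiation in $\beta$ gives

$$(\log Z_\mu)'=\mu_x\big(\xi(v)-\beta\|v\|^2\big),\qquad(\log Z_\mu)''=\operatorname{var}_{\mu_x}(\partial_\beta H)-\mu_x(\|v\|^2).$$

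The second derivative is at least $-\mu_x(\|v\|^2)\ge-r^2$, which proves the convexity.

For each $u$, integrate by parts with $h=v$, and then integrate with respect to $\mu$. By (16),

$$\mathbb E_\theta\,\mu_x(\xi(v))=\beta\,\mathbb E_\theta\big[\mu_x(\|v\|^2)-\|m_\mu-\theta\|^2\big].$$

This gives the first identity in (4), and the second follows because $Z_\mu(0)=1$. To obtain (5), integrate the inequality $-(\log Z_\mu)''\le\mu_x(\|v\|^2)$ over $[s,\beta]$ and take expectations. $\square$

*Proof of Proposition 2.* After a translation, we may assume that $\|u\|\le r$ for $\Pi$-almost all $u$. Put $N=\log(1/\Pi(B))$, and introduce

$$L=\log\frac{Z_Q}{Z_\Pi},\qquad\Gamma=\Pi_x\big(\xi(u)+\beta\langle u,\theta-u\rangle\big).$$

Both are functions of $x$ alone. Indeed, $L$ is the log-likelihood ratio of the two marginal laws of $x$, and $\Gamma=\mathbb E_\Pi(\xi(\theta)\mid x)$. Note that $L\le N$.

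Integrate by parts using (16), with $h=\theta$ for $L$ and with $h=u$ for $\Gamma$:

$$\mathbb E_\theta[L\,\xi(\theta)]=\beta\,\mathbb E_\theta\langle\theta,m_Q-m_\Pi\rangle,\qquad\mathbb E_\theta\Gamma=\beta\,\mathbb E_\theta\langle m_\Pi,\theta-m_\Pi\rangle .$$

Subtract, average over $Q$, and use $\mathbb E_Q(\theta\mid x)=m_Q$. We obtain

$$\beta\,\mathbb E_Q\|m_Q-m_\Pi\|^2=\mathbb E_Q[L\,\xi(\theta)]-\mathbb E_Q\Gamma. \tag{17}$$

Given $\theta$, the variable $\xi(\theta)$ is centred Gaussian with variance at most $r^2$. Write $L=L_+-L_-$. Since $0\le L_+\le N$,

$$\mathbb E_Q[L_+\xi(\theta)]\le Nr/\sqrt{2\pi}\le Nr/2 .$$

Next, $\mathbb E_QL_-^2=\mathbb E_\Pi[e^LL_-^2]\le4e^{-2}\le1$. The Cauchy–Schwarz inequality gives $-\mathbb E_Q[L_-\xi(\theta)]\le r$.

Finally, two applications of Jensen's inequality give

$$\exp(-2\,\mathbb E_Q\Gamma/r)\le e^N\,\mathbb E_\Pi e^{-2\Gamma/r}\le e^N\,\mathbb E_\Pi e^{-2\xi(\theta)/r}\le e^{N+2}.$$

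Hence $-\mathbb E_Q\Gamma\le r(N/2+1)$. Adding the three bounds, the right side of (17) is at most $r(N+2)$. $\square$

*Proof of Proposition 3.* Let $d(u)=\sup_{a\in A}\|u-a\|$. Partition the complement of $A$ into

$$A_0=\{u\notin A:\ d(u)\le1\},\qquad A_j=\{u\notin A:\ 2^{j-1}<d(u)\le2^j\},\quad j\ge1.$$

Put $\lambda_j=\Pi(A_j)/\Pi(A)$, and omit the indices with $\lambda_j=0$. By $(H)$, $\sum_jj2^j\lambda_j<\infty$. The function $\lambda\log(1+1/\lambda)$ is increasing. Treating the cases $\lambda_j\ge4^{-j}$ and $\lambda_j<4^{-j}$ separately, we deduce that

$$\sum_j2^j\lambda_j\big[1+\log(1+1/\lambda_j)\big]<\infty. \tag{18}$$

Fix $\theta\in A$ and $\beta>1$. Let $Y$ and $Y_j$ now denote the integrals of $e^H$ with respect to $\Pi$ over $A$ and $A_j$, as functions of $\beta$. Set

$$\ell_j=Y_j/Y,\qquad\Delta=\log\frac{Y(\beta-1)}{Y(\beta)}+\frac{r^2}2 .$$

By Proposition 1, the function $h\mapsto\log(Y(\beta-h)/Y(\beta))+r^2h^2/2$ is convex. It vanishes at $0$ and equals $\Delta$ at $1$. Therefore

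$$-(\log Y)'(\beta)\le\Delta,\qquad\frac1h\log\frac{Y(\beta-h)}{Y(\beta)}\le\Delta\quad\text{for }0<h\le1 .$$

Apply the same convexity to $Y_j$, with radius $2^j$ and step $h=2^{-j}$:

$$-(\log Y_j)'(\beta)\le2^j\log\frac{Y_j(\beta-2^{-j})}{Y_j(\beta)}+2^{j-1}\le\Delta+2^j\log\frac{\ell_j(\beta-2^{-j})}{\ell_j(\beta)}+2^{j-1}.$$

Let $Z=Y+\sum_{j\le J}Y_j$ and $p_j=Y_j(\beta)/Z(\beta)$. Then

$$p_j\le\frac{\ell_j(\beta)}{1+\ell_j(\beta)}\le\log(1+\ell_j(\beta)).$$

In particular $p_j\le\min(1,\ell_j(\beta))$. For any $y>0$, concavity of the logarithm therefore gives

$$p_j\log\frac y{\ell_j(\beta)}\le p_j\log\Big(1+\frac y{p_j}\Big)\le\log(1+y).$$

The derivative $(\log Z)'$ is a weighted average of $(\log Y)'$ and the $(\log Y_j)'$, the latter having weights $p_j$. Hence

$$-(\log Z)'(\beta)\le\Delta+\sum_j2^j\Big[\log\big(1+\ell_j(\beta-2^{-j})\big)+\frac12\log\big(1+\ell_j(\beta)\big)\Big].$$

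Take expectations and apply (4) to two bounded priors: $\Pi_A$, and $\Pi$ conditioned on $A\cup A_0\cup\dots\cup A_J$. As $J\to\infty$, the posterior mean of the latter converges to $m_\Pi$, since $\int\|u\|e^Hd\Pi<\infty$ almost surely. Fatou's lemma yields

$$\beta\mathcal R_\Pi(\beta,\theta)\le\int_{\beta-1}^\beta s\mathcal R_{\Pi_A}(s,\theta)\,ds+\frac{r^2}2+\frac32G(\beta,\theta),$$

where

$$G(\beta,\theta)=\sum_j2^j\sup_{s\ge\beta-1}\mathbb E_\theta\log(1+\ell_j(s)).$$

It remains to prove that $G(\beta,\theta)\to0$ for almost every $\theta\in A$. The ratio $\ell_j$ is a function of the observation and the noise level alone. Draw $\theta$ from $\Pi_A$ and let $\ell_{j,t}$ be its value at $X_t/t$, with $\beta^2=t$.

Then $\ell_{j,t}/\lambda_j$ is the density, on $\mathcal F_t$, of the law of $X$ under $\Pi_{A_j}$ with respect to its law under $\Pi_A$. So $(\ell_{j,t})_t$ is a positive martingale with mean $\lambda_j$. It tends to zero almost surely, because these two laws are singular on $\mathcal F_\infty$. The maximal inequality gives

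$$\mathbb E_{\Pi_A}\sup_t\log(1+\ell_{j,t})\le\int_0^\infty\min\Big(1,\frac{\lambda_j}y\Big)\frac{dy}{1+y}\le\lambda_j\big[1+\log(1+1/\lambda_j)\big].$$

By (18) and dominated convergence, $\int G(\beta,\theta)\,\Pi_A(d\theta)\to0$. Since $G$ is nonincreasing in $\beta$, it tends to zero almost everywhere on $A$. $\square$

*Proof of Lemma 1.* Here $K$ denotes an absolute constant that may change from line to line. Let $z(y)=\int e^{yv-v^2/2}\pi(dv)$, and let $\pi_y$ be the posterior.

We start with a Jensen argument of the type used in [12]. We have

$$\int e^{-(v-y)^2/2}\pi(dv)\ge e^{-y^2}\int e^{-v^2}\pi(dv)\ge e^{-y^2-2\psi},$$

and the reciprocal of the left side is $\pi_y(e^{(v-y)^2/2})$. Therefore $\pi_y((v-y)^2)\le2y^2+4\psi$, and

$$M(y)^2\le\pi_y(v^2)\le6y^2+8\psi. \tag{19}$$

This proves the lemma when $\psi\ge1/100$. The case $\psi=0$ is trivial, so assume $0<\psi<1/100$.

Since $\min(v^2,1)\le3(1-e^{-v^2/2})$, we have $\int\min(v^2,1)\,d\pi\le3\psi$. The mode then lies in $[-2,2]$. Indeed, if it exceeded $2$, monotonicity would give

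$$1-3\psi\le\pi([-1,1])\le2\pi([1,2])\le6\psi,$$

which is false, and the other side is symmetric. For $|v|\ge4$, comparison with the mass between $v/2$ and $v$ shows that the density at $v$ is at most $6\psi/|v|$. Moreover, $\pi(|v|\le\sqrt{6\psi})\ge1/2$, so

$$z(y)\ge\tfrac13e^{-\sqrt{6\psi}\,|y|}.$$

Split $M=M_1+M_2$ according to $|v|<4$ and $|v|\ge4$. The preceding bounds give

$$M_1(y)^2\le\pi_y(v^2\mathbf 1_{|v|<4})\le K\psi e^{5|y|},\qquad M_2(y)\le K\psi\,e^{y^2/2}/z(y).$$

In particular, $\mathbb EM_1(\xi_1)^2\le K\psi$.

Let $s>1$ solve $se^{-s^2/2}=\psi$. Then $s\sqrt\psi\le K$, so $z\ge1/K$ on $[-s,s]$. We use the bound on $M_2$ on this interval and (19) outside it:

$$\mathbb EM_2(\xi_1)^2\le K\psi^2\int_0^se^{y^2/2}\,dy+K\int_s^\infty y^2e^{-y^2/2}\,dy\le K\psi^2\frac{e^{s^2/2}}s+Kse^{-s^2/2}=2K\psi.\qquad\square$$
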